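\documentclass[runningheads,envcountsect,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,enumerate,framed}

\spnewtheorem{definitionrm}[theorem]{Definition}{\bfseries}{\normalfont}
\spnewtheorem{examplebf}[theorem]{Example}{\bfseries}{\normalfont}

\newcommand{\dia}[1]{\langle #1|}
\newcommand{\cs}[1]{\llbracket #1\rrbracket}
\newcommand{\as}[1]{\llbracket #1\rrbracket^{\sharp}}
\newcommand{\tri}[3]{[#1]\;#2\;[#3]}
\newcommand{\mt}[4]{[#1]\;#2\;[#3\triangleleft #4]}
\newcommand{\rl}[3]{\dfrac{#2}{#3}\ \text{(#1)}}
\newcommand{\Test}{\mathsf{test}}
\newcommand{\LCL}{\mathrm{LCL}}
\newcommand{\LCK}{\mathrm{LCK}}
\newcommand{\LCM}{\mathrm{LCM}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\er}{\mathsf{err}}

\begin{document}
\title{Local Completeness Logic on Kleene Algebra with Tests without Global Completeness}
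\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
A triple of Local Completeness Logic (LCL) certifies that a postcondition is reachable and that an abstract interpreter computes exactly its abstraction. Milanese and Ranzato interpreted LCL on Kleene algebra with tests (KAT) with a backward diamond. They proved it complete under two hypotheses: an infinitary rule, and global completeness of the atomic commands. We remove the second hypothesis by allowing derivations to append tests to programs. Seven new rules, one of them infinitary, give a logic with the same notion of validity that is sound and complete for every Kleene abstract domain, provided that the diamond of a star is the join of its iterates. We then determine when an infinitary rule is needed. The finitary part of our logic derives a triple exactly when the triple follows, in all models, from finitely many true quantifier-free facts on tests, atomic commands and the abstraction. This part is complete for propositional rules with star-free premises, whose validity is EXPTIME-complete. If two premises may contain a star, the valid rules are no longer recursively enumerable. The first result extends to error postconditions and, through an embedding, to $^*$-continuous KATs with top.
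\end{abstract}

\section{Introduction}

Kleene algebra with tests (KAT) \cite{Kozen97} is a common algebraic basis for several program logics. Kozen \cite{Kozen00} expressed a Hoare triple $\{p\}\,t\,\{c\}$ by the equation $p\,t\,\lnot c=0$. O'Hearn's incorrectness logic \cite{OHearn20} was later represented by adding a backward diamond \cite{MOH21} or a top element \cite{ZAG22}.

The local completeness logic $\LCL$ of Bruni et al.~\cite{BGGR21,BGGR23} links the two kinds of reasoning through an abstract domain $A$. A triple $\tri{p}{t}{q}$ is valid when $q$ is below the strongest postcondition $\cs{t}p$ and the abstract interpreter, run on $t$ from $A(p)$, returns $A(q)$. Milanese and Ranzato \cite{MR22} formulated this logic on KAT, under the name $\LCK$. Their main theorem states that $\LCK$ is sound, and that it is complete provided that:
\begin{enumerate}[(A)]
\item an infinitary rule for the Kleene star is added;
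\item every atomic command of the program is \emph{globally} complete for $A$.
\end{enumerate}

\paragraph{\textbf{The Problem.}}
Hypothesis (B) is the requirement that local completeness was introduced to avoid, and it rarely holds \cite{GLR15}. For instance, if all tests are globally complete, then $A(\lnot p\cdot A(p))=A(0)$, so that $A(p)=p+A(0)$ for every $p$. On the other hand, the original rules are known to be incomplete in general \cite{BGGR23}.

Ascari, Bruni and Gori \cite{ABG23,ABG25} added rules that change the domain during a proof. They obtained a complete logic for the weaker, extensional property $q\leq\cs{t}p\leq A(q)$, which says nothing about the output of the abstract interpreter. Recently, Baldan et al.~\cite{BBRR26} designed a relatively complete Hoare-style logic for abstract semantics, which also needs an infinitary rule for the star. Such a logic can bound an abstract result from above, while incorrectness logic can separately bound a concrete result from below. To our knowledge, no calculus of $\LCL$ triples over one fixed, arbitrary domain was known to be complete for the original validity. Nor was it known which triples can be proved without (A).

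\paragraph{\textbf{Contributions.}}
We work with KATs whose backward diamond maps a star to the join of its iterates, a property also used in \cite{MR22}. Arbitrary tests may occur as commands in derivations. We extend $\LCK$ to a finitary logic $\LCM$ and an infinitary logic $\LCM^\omega$, and we prove the following.
\begin{itemize}
\item $\LCM^\omega$ is sound and complete for every Kleene abstract domain, with no completeness assumption on atoms (Theorems~\ref{thm:sound} and~\ref{thm:compl}). This carries over to the error and TopKAT variants of \cite{MR22}, the latter through an embedding (Section~\ref{sec:variants}).
\item $\LCM$ derives exactly the triples that follow, in all models, from finitely many true quantifier-free facts (Theorem~\ref{thm:fin}). Hence no finitary calculus with quantifier-free side conditions that is sound in all models proves more.
\item For propositional rules with star-free premises, $\LCM$ is complete with neither (A) nor (B). Finite models suffice, and validity is EXPTIME-complete (Theorems~\ref{thm:prop} and~\ref{thm:exp}). This parallels the completeness theorem of Kozen and Tiuryn for propositional Hoare logic \cite{KT01}.
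\item The restriction on premises cannot be dropped: with two starred premises, the valid rules are not recursively enumerable (Theorem~\ref{thm:nonre}).
\end{itemize}
The starting point is that one appended test lets an ordinary triple express independent lower and upper bounds. This refines Kozen's encoding of Hoare triples. Our rules then propagate the lower bound as incorrectness logic does \cite{OHearn20,MOH21}, and the upper bound as an abstract Hoare logic does \cite{BBRR26}.

\section{Background on Local Completeness Logic in KAT}

A \emph{bdKAT} is a KAT $K$ with maps $\dia{k}:\Test(K)\to\Test(K)$, for $k\in K$, such that $\dia{k}p\leq q\Leftrightarrow pk\leq kq$ and $\dia{kk'}p=\dia{k'}\dia{k}p$. The diamond preserves finite joins in both arguments, and $\dia{s}p=sp$ for a test $s$. We assume that, in $\Test(K)$,
\begin{equation}\label{eq:cont}
\dia{k^*}p=\textstyle\bigvee_{n\in\mathbb N}\dia{k}^np .
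\end{equation}
In \cite[Section~2]{MR22} this is obtained from countable completeness of the tests, which we do not require. It also holds in every $^*$-continuous bdKAT, since $\dia{k}p\leq q$ is equivalent to $pk\lnot q=0$.

We identify a \emph{Kleene abstract domain} with its closure operator. It is thus a monotone, extensive and idempotent map $A$ on $\Test(K)$ whose fixpoints, the \emph{closed} tests, form a poset with countable joins $\bigsqcup$. The test $1$ is closed, and so is the product of two closed tests.

\begin{definitionrm}[Model]
Fix a set $\Sigma$ of primitive actions. A \emph{model} consists of a bdKAT $K$ satisfying \eqref{eq:cont}, a Kleene abstract domain $A$, and a map $u:\Sigma\to K$. It is \emph{relational} if $K=\wp(W\times W)$ for a set $W$ and the tests are all the subsets of $W$, seen as subidentities. In this case $\dia{k}p$ is the image of $p$ under $k$. \qed
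\end{definitionrm}

An \emph{atom} $a$ is a primitive action or a test, and terms are given by $t::=a\mid t+t\mid t\cdot t\mid t^*$. The terms of \cite{MR22} are included, by replacing each primitive test with its value. The concrete semantics is $\cs{t}p\triangleq\dia{k}p$, where $k$ is the value of $t$ in $K$. The abstract semantics of \cite{MR22}, written on tests, is
\begin{equation}\label{eq:abs}
\begin{aligned}
\as{a}p&\triangleq A(\cs{a}A(p)), &\quad \as{t_1+t_2}p&\triangleq A(\as{t_1}p+\as{t_2}p),\\
\as{t_1\cdot t_2}p&\triangleq\as{t_2}\as{t_1}p, & \as{t^*}p&\triangleq\textstyle\bigsqcup_n(\as{t})^nA(p).
\end{aligned}
\end{equation}
By induction on $t$, the map $\as{t}$ is monotone, has closed values, and satisfies $\cs{t}p\leq\as{t}p=\as{t}A(p)$. The star case of the inequality uses \eqref{eq:cont}.

\begin{definitionrm}[Validity]
A triple $\tri{p}{t}{q}$ is \emph{valid} in a model if $q\leq\cs{t}p$ and $\as{t}p\leq A(q)$. \qed
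\end{definitionrm}

These two inequalities force $\as{t}p=A(q)=A(\cs{t}p)$, so this is the validity of \cite{MR22}. An atom $a$ is \emph{locally complete} at $p$ if $A(\cs{a}A(p))=A(\cs{a}p)$, and \emph{globally complete} if this holds for all $p$. The system $\LCK$ is the upper part of Figure~\ref{fig:rules}.\footnote{We read the last side condition of (relax) as $q'\leq A(q)$, as in \cite{BGGR21}. Figure~1 of the arXiv version of \cite{MR22} misprints it as $q'\leq A(q')$.} The rule (limit) of hypothesis (A) infers $\tri{p_0}{t^*}{\bigvee_n p_n}$ from all the triples $\tri{p_n}{t}{p_{n+1}}$.

\begin{figure}[t]
\begin{framed}\small
\begin{gather*}
\rl{transfer}{A(\cs{a}A(p))=A(\cs{a}p)}{\tri{p}{a}{\cs{a}p}}\\[4pt]
\rl{relax}{p'\leq p\leq A(p')\quad\tri{p'}{t}{q'}\quad q\leq q'\leq A(q)}{\tri{p}{t}{q}}\\[4pt]
\rl{seq}{\tri{p}{t_1}{r}\quad\tri{r}{t_2}{q}}{\tri{p}{t_1\cdot t_2}{q}}\qquad
\rl{join}{\tri{p}{t_1}{q_1}\quad\tri{p}{t_2}{q_2}}{\tri{p}{t_1+t_2}{q_1+q_2}}\\[4pt]
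\rl{rec}{\tri{p}{t}{r}\quad\tri{p+r}{t^*}{q}}{\tri{p}{t^*}{q}}\qquad
\rl{iterate}{\tri{p}{t}{q}\quad q\leq A(p)}{\tri{p}{t^*}{p+q}}
\end{gather*}
\hrule
\begin{gather*}
\rl{mask}{\tri{p}{t}{q'}\quad q\leq q'\leq c}{\mt{p}{t}{q}{c}}\qquad
\rl{unmask}{\mt{p}{t}{q}{A(q)}}{\tri{p}{t}{q}}\\[4pt]
\rl{m-atom}{q\leq\cs{a}p\quad\cs{a}A(p)\leq c}{\mt{p}{a}{q}{c}}\\[4pt]
\rl{m-seq}{\mt{p}{t_1}{r}{b}\quad\mt{r}{t_2}{q}{1}\quad\mt{b}{t_2}{0}{c}}{\mt{p}{t_1\cdot t_2}{q}{c}}\\[4pt]
\rl{m-join}{\mt{p}{t_1}{q_1}{c}\quad\mt{p}{t_2}{q_2}{c}\quad q\leq q_1+q_2}{\mt{p}{t_1+t_2}{q}{c}}\\[4pt]
\rl{lasso}{\begin{gathered}\forall i<n.\ \mt{p_i}{t}{p_{i+1}}{1}\qquad q\leq p_0+\dots+p_n\qquad p_0\leq b_0\\ \forall i\leq m.\ \mt{b_i}{t}{0}{b_{i+1}}\text{ and }b_i\leq c\qquad b_{m+1}=b_j,\ j\leq m\end{gathered}}{\mt{p_0}{t^*}{q}{c}}\\[4pt]
\rl{m-limit}{\begin{gathered}\forall i\in\mathbb N.\ \mt{p_i}{t}{p_{i+1}}{1}\qquad q\leq\textstyle\bigvee_i p_i\qquad p_0\leq b_0\\ \forall i\in\mathbb N.\ \mt{b_i}{t}{0}{b_{i+1}}\text{ and }b_i\leq c\end{gathered}}{\mt{p_0}{t^*}{q}{c}}
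\end{gather*}
\end{framed}
\caption{The rules of $\LCK$ (above) and the new rules (below). The tests $b,b_i,c$ are closed, every masked triple must be well formed, and the join in (m-limit) must exist.}
\label{fig:rules}
\end{figure}

\section{Local Completeness Logic with Masks}

\subsection{Masked Triples}

An analysis may lose precision in the middle of a program and recover it later. At the intermediate point there is a gap between the reachable states $q$ and the abstract result $c$. We append a test that hides this gap.

\begin{definitionrm}[Masked Triple]
We write $\mt{p}{t}{q}{c}$ for the triple $\tri{p}{t\cdot w}{q}$, where the atom $w$ is the test $q+\lnot c$. This notation is \emph{well formed} if $c$ is closed and $q\leq c$. \qed
\end{definitionrm}

\begin{lemma}\label{lem:mask}
A well formed $\mt{p}{t}{q}{c}$ is valid iff $q\leq\cs{t}p$ and $\as{t}p\leq c$.
\end{lemma}
\begin{proof}
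Since $q\leq w$, we have $q\leq w\cdot\cs{t}p$ iff $q\leq\cs{t}p$. Let $d=\as{t}p$, so that $\as{t\cdot w}p=A(wd)$. Then $A(wd)\leq A(q)$ iff $qd+\lnot c\cdot d\leq A(q)$ iff $\lnot c\cdot d\leq A(q)$. As $A(q)\leq c$, the last inequality holds iff $\lnot c\cdot d=0$, that is, iff $d\leq c$. \qed
\end{proof}

\subsection{Soundness and Completeness}

The logic $\LCM^\omega$ consists of all the rules of Figure~\ref{fig:rules}, and $\LCM$ omits (m-limit). The rule (limit) is derived in $\LCM^\omega$. Indeed, (relax) and (mask) turn its premises into those of (m-limit), with $b_i=A(p_i)$ and $c=A(\bigvee_ip_i)$, and (unmask) concludes.

\begin{theorem}[Logical Soundness]\label{thm:sound}
In every model, the triples derivable in $\LCM^\omega$ are valid.
\end{theorem}
\begin{proof}
We first recall the argument of \cite{MR22} for the old rules. The side condition of (transfer) is the required upper bound. In (relax), $A(p)=A(p')$ and $A(q)=A(q')$. The rules (seq) and (join) follow from monotonicity and $\as{t}A(r)=\as{t}r$. In (rec), $r\leq\cs{t}p$ gives $\cs{t^*}(p+r)\leq\cs{t^*}p$, and $\as{t^*}p\leq\as{t^*}(p+r)$ by monotonicity. In (iterate), $p+q\leq\cs{t^*}p$, and $\as{t}A(p)\leq A(p)$ gives $\as{t^*}p=A(p)$.

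For the new rules we use Lemma~\ref{lem:mask}. It settles (mask), (unmask), (m-atom) and (m-join) directly, since $c$ is closed.

\smallskip\noindent(m-seq): We have $q\leq\cs{t_2}r\leq\cs{t_2}\cs{t_1}p$ and $\as{t_2}\as{t_1}p\leq\as{t_2}b\leq c$.

\smallskip\noindent(lasso), (m-limit): By induction, $p_i\leq\cs{t}^ip_0\leq\cs{t^*}p_0$, hence $q\leq\cs{t^*}p_0$. Moreover, $A(p_0)\leq b_0$, and $\as{t}$ maps each of the tests $b_i$ below one of them. So every iterate $(\as{t})^kA(p_0)$ is below some $b_i$, hence below $c$. Thus $\as{t^*}p_0\leq c$. \qed
\end{proof}

We state the next lemma in a form that also serves for finite derivations. A \emph{test structure} $S$ is a Boolean algebra with a closure operator $A$ and maps $\dia{a}$, for $a\in\Sigma$, that preserve $0$ and $+$. Every model has an underlying test structure. The rules of $\LCM$ make sense in any test structure, with $\cs{a}=\dia{a}$ for actions and $\cs{s}p=sp$ for tests. So do the following two approximate semantics.
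\begin{itemize}
\item For $n\in\mathbb N$, the \emph{truncation} $\cs{t}_n$ is defined on atoms, sums and products like $\cs{t}$, and by $\cs{t^*}_np\triangleq\sum_{i\leq n}(\cs{t}_n)^ip$. It increases with $n$.
\item A \emph{finite coarsening} is a finite set $D$ of closed tests that contains $1$ and is closed under products. Let $D(x)$ be the least element of $D$ above $x$, so that $A(x)\leq D(x)$. We define $\as{t}_D$ by \eqref{eq:abs}, with $D$ in place of $A$ and joins taken in $D$.
\end{itemize}
Both semantics are monotone, and $\cs{t}_np\leq\as{t}_Dp$ by induction on $t$.

\begin{lemma}\label{lem:derive}
Let $c$ be closed.
\begin{enumerate}[{\rm (a)}]
\item In a model, if $q\leq\cs{t}p$ and $\as{t}p\leq c$, then $\LCM^\omega$ derives $\mt{p}{t}{q}{c}$.
\item In a test structure, if $q\leq\cs{t}_np$ and $\as{t}_Dp\leq c$, then $\LCM$ derives $\mt{p}{t}{q}{c}$.
\end{enumerate}
\end{lemma}
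\begin{proof}
In either case, write $F_t$ and $G_t$ for the concrete and the abstract map. Since $F_tp\leq G_tp$ and $G_tp$ is closed, all the masked triples below are well formed. We use induction on $t$, for all $p,q,c$.

\smallskip\noindent($a$): We have $\cs{a}A(p)\leq G_ap\leq c$, so (m-atom) applies.

\smallskip\noindent($t_1+t_2$): Apply (m-join) with $q_i=F_{t_i}p$. Its premises are derivable by induction, because $G_{t_i}p\leq c$.

\smallskip\noindent($t_1\cdot t_2$): Let $r=F_{t_1}p$ and $b=G_{t_1}p$. Then $q\leq F_{t_2}r$ and $G_{t_2}b\leq c$, so the three premises of (m-seq) are derivable by induction.

\smallskip\noindent($t^*$): Let $p_i=F_t^ip$ and $b_i=G_t^ib_0$, where $b_0=A(p)$ in (a) and $b_0=D(p)$ in (b). By induction, all the triples $\mt{p_i}{t}{p_{i+1}}{1}$ and $\mt{b_i}{t}{0}{b_{i+1}}$ are derivable. Also, $b_i\leq G_{t^*}p\leq c$. In (a), $\bigvee_ip_i=\cs{t^*}p$ by \eqref{eq:cont}, so (m-limit) applies. In (b), $q\leq p_0+\dots+p_n$, and the sequence $(b_i)$ repeats because $D$ is finite, so (lasso) applies. \qed
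\end{proof}

\begin{theorem}[Logical Completeness]\label{thm:compl}
In every model, every valid triple is derivable in $\LCM^\omega$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:derive}(a) with $c=A(q)$, and then (unmask). \qed
\end{proof}

\subsection{Relationship with $\LCK$}

Hypothesis (B) cannot be weakened for the original rules. Moreover, it cannot be removed by any calculus in which the triples of a product are determined by those of its factors.

\begin{proposition}\label{prop:need}
\begin{enumerate}[{\rm (i)}]
\item If $\LCK$ with {\rm(limit)} derives $\tri{p}{a\cdot t}{q}$, then the atom $a$ is locally complete at $p$. If it derives all the valid triples of $a\cdot0$, then $a$ is globally complete.
\item In a relational model on three states, there are terms $t,t'$ with the same valid pre/postcondition pairs, and a test $s$, such that $t\cdot s$ and $t'\cdot s$ have different ones.
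\end{enumerate}
\end{proposition}
\begin{proof}
(i) The derivation ends with (seq), followed by zero or more uses of (relax). Hence some $\tri{p'}{a}{r}$ with $p'\leq p\leq A(p')$ is valid. Then $A(\cs{a}A(p))=\as{a}p'\leq A(r)\leq A(\cs{a}p)$. For the second claim, note that $\tri{p}{a\cdot0}{0}$ is valid for every $p$.

(ii) Let $W=\{1,2,3\}$, with closed sets $\varnothing,\{1\},W$, and let $u(a)=\{(2,1),(3,1)\}$. Take $t=\{2\}\cdot\{3\}$ and $t'=t+a$. If $p\subseteq\{1\}$, both semantics of both terms return $\varnothing$. Otherwise the abstract result is $W$ and the concrete result is within $\{1\}$, so neither term has a valid triple. However, for $s=\{1\}$, the triple $\tri{W}{t'\cdot s}{s}$ is valid and $\tri{W}{t\cdot s}{s}$ is not. \qed
\end{proof}

\begin{examplebf}
Consider the interval domain on $\wp(\bZ)$, the action $a=(x:=x^2)$, the test $s=(x>0)$ and $p=\{-1,1\}$. After $a$, the concrete result is $\{1\}$ and the abstract one is $\{0,1\}$. By Proposition~\ref{prop:need}, $\LCK$ cannot derive $\tri{p}{a\cdot s}{\{1\}}$. In $\LCM$, the rule (m-atom) gives
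\[
\mt{p}{a}{\{1\}}{\{0,1\}},\qquad\mt{\{1\}}{s}{\{1\}}{\bZ},\qquad\mt{\{0,1\}}{s}{\varnothing}{\{1\}},
\]
and the triple follows by (m-seq) and (unmask). \qed
\end{examplebf}

\section{Local Completeness Logic without Infinitary Rules}

\subsection{Finite Certificates}

\emph{Expressions} are built from variables by the Boolean operations, $A$, and $\dia{a}$ for $a\in\Sigma$. A \emph{fact} is a Boolean combination of inequalities between expressions. A \emph{schematic triple} has expressions in place of tests. Let $\Gamma$ be a set of facts and schematic triples, and $\tau$ a schematic triple. We write $\Gamma\models\tau$ if $\tau$ is valid in every model, under every valuation that satisfies $\Gamma$. We write $\Gamma\models_{\mathrm{fin}}\tau$ if this holds in the finite relational models.

\begin{definitionrm}[Certificate]
Regard each element of a test structure $S$ as a variable naming itself. A \emph{certificate} for a triple $\tau$ over $S$ is a finite set $\Gamma$ of facts true in $S$ such that $\Gamma\models\tau$. \qed
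\end{definitionrm}

Consider any calculus whose side conditions are facts and whose rules are sound in all models. The side conditions of a finite derivation form a certificate for its conclusion. The next theorem therefore shows that $\LCM$ is the strongest calculus of this kind.

\begin{theorem}[Finitary Completeness]\label{thm:fin}
For a triple $\tau=\tri{p}{t}{q}$ over a test structure $S$, the following are equivalent:
\begin{enumerate}[{\rm (i)}]
\item $\LCM$ derives $\tau$;
\item $\tau$ has a certificate;
\item $\Gamma\models_{\mathrm{fin}}\tau$ for some finite set $\Gamma$ of facts true in $S$;
\item $q\leq\cs{t}_np$ for some $n$, and $\as{t}_Dp\leq A(q)$ for some finite coarsening $D$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii): Let $\Gamma$ contain the side conditions of the derivation, and the equations, such as $w=q+\lnot c$ and $c=A(c)$, that make each step an instance of its rule. A valuation satisfying $\Gamma$ maps the derivation to a derivation in the model, and Theorem~\ref{thm:sound} applies.

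\smallskip\noindent(ii)$\Rightarrow$(iii) is immediate. (iv)$\Rightarrow$(i) follows from Lemma~\ref{lem:derive}(b) and (unmask).

\smallskip\noindent(iii)$\Rightarrow$(iv): Let $E\subseteq S$ consist of $p$, $q$, the tests of $t$, and the values of all subexpressions of $\Gamma$. Let $D$ consist of the finite products of the tests $A(x)$, for $x\in E$. This is a finite coarsening, and $D(x)=A(x)$ for $x\in E$. If (iv) fails, then one of the following holds:
\[
\text{(1) }\ \as{t}_Dp\not\leq A(q);\qquad\text{(2) }\ q\not\leq\cs{t}_np\ \text{ for all }n.
\]
We build a finite relational model of $\Gamma$ in which $\tau$ is not valid.

\smallskip\noindent\emph{Step 1: representation.} Let $W$ be the set of ultrafilters of $S$. Relate $U$ to $V$ by $a$ when $\dia{a}x\in V$ for all $x\in U$. By the J\'onsson--Tarski theorem \cite[Section~5.3]{BRV01}, the map $x\mapsto\{U\mid x\in U\}$ is a Boolean embedding of $S$ into $\wp(W)$ that turns $\dia{a}$ into the image under this relation. We identify $S$ with its copy, and write $\cs{t}^W$ for the relational semantics on $W$.

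The relation denoted by $t$ is the union of the relations denoted by its truncations. Hence $\cs{t}^Wp=\bigcup_n\cs{t}_np$. In case (2), the tests $q\cdot\lnot\cs{t}_np$ form a decreasing chain of nonzero elements, so some ultrafilter contains them all. It witnesses $q\not\subseteq\cs{t}^Wp$.

\smallskip\noindent\emph{Step 2: filtration} (cf.\ \cite{FL79}). For $x\subseteq W$, define a finite family $H(t,x)$ containing $x$ by
\begin{align*}
H(a,x)&=\{x,\cs{a}^Wx\}, & H(t_1+t_2,x)&=H(t_1,x)\cup H(t_2,x),\\
H(t_1^*,x)&=\{x\}\cup H(t_1,\cs{t_1^*}^Wx), & H(t_1\cdot t_2,x)&=H(t_1,x)\cup H(t_2,\cs{t_1}^Wx).
\end{align*}
Let $\cF$ be the finite Boolean subalgebra of $\wp(W)$ generated by $E\cup D\cup H(t,p)$. Its minimal nonempty elements are the states of our model, so that sets of states are elements of $\cF$. Two states are related by $a$ if some of their members are. The resulting diamond $\dia{a}^\cF x$ is the least element of $\cF$ containing $\dia{a}x$. We take $D$ as abstract domain, and let each variable in $E$ denote itself.

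Every subexpression of $\Gamma$ keeps its value. This follows by induction, since $\dia{a}^\cF x=\dia{a}x$ whenever $\dia{a}x\in\cF$, and $D=A$ on $E$. So $\Gamma$ holds. Since $D\subseteq\cF$, we have $D(\dia{a}^\cF d)=D(\dia{a}d)$ for $d\in D$. Hence the abstract result of $t$ on $p$ in the finite model is $\as{t}_Dp$, and $\tau$ is not valid in case (1).

For case (2), we show that $\cs{t'}^\cF x\subseteq\cs{t'}^Wx$ for every subterm $t'$ of $t$ and every $x$ with $H(t',x)\subseteq\cF$. For atoms equality holds. Sums and products follow by induction and monotonicity. For $t_1^*$, the set $y=\cs{t_1^*}^Wx$ belongs to $\cF$ and contains $x$. By induction $\cs{t_1}^\cF y\subseteq\cs{t_1}^Wy\subseteq y$, so $\cs{t_1^*}^\cF x\subseteq y$. We conclude that $q\not\subseteq\cs{t}^\cF p$, so again $\tau$ is not valid. \qed
\end{proof}

\begin{examplebf}
Either half of (iv) can fail for a valid triple. The first fails for $\tri{\{0\}}{(x:=x+1)^*}{\mathbb N}$, with $A$ the identity on $\wp(\mathbb N)$. For the second, take constant propagation on $\wp(\bZ^3)$, whose nonempty closed sets are products of singletons and copies of $\bZ$. Let $a$ map $(x,y,z)$ to $(x+1,y+1,x-y)$. The triple $\tri{\{(0,0,0)\}}{a^*\cdot(z\neq0)}{\varnothing}$ is valid, since the abstract iterates are $\{(n,n,0)\}$. In a finite coarsening two iterates coincide, and hence contain $\bZ^2\times\{0\}$. The next iterate then meets $z\neq0$. So neither triple has a certificate. \qed
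\end{examplebf}

\subsection{Rules with Star-Free Premises}

A \emph{propositional rule} consists of a finite set $\Gamma$ of inequalities and schematic triples, its premises, and a schematic triple $\tau$. It is \emph{valid} if $\Gamma\models\tau$. For a star-free $t$, both $\cs{t}p$ and $\as{t}p$ are expressions, with linearly many distinct subexpressions. So a star-free triple amounts to two inequalities. Local completeness of an atom at $p$ is also an inequality.

Test structures form a variety, because monotonicity of $A$ can be written $A(x)\leq A(x+y)$. For star-free $\Gamma$, let $S_\Gamma$ be the test structure generated by the variables subject to $\Gamma$. We write $\Gamma\vdash\tau$ if $\LCM$ derives $\tau$ over $S_\Gamma$. This means that all side conditions are proved from $\Gamma$ by equational reasoning. The conclusion $\tau$ may contain stars.

\begin{theorem}[Propositional Completeness]\label{thm:prop}
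For a propositional rule with star-free premises,
$\ \Gamma\vdash\tau\;\Leftrightarrow\;\Gamma\models\tau\;\Leftrightarrow\;\Gamma\models_{\mathrm{fin}}\tau$.
\end{theorem}
\begin{proof}
A valuation satisfying $\Gamma$ induces a homomorphism from $S_\Gamma$ to the tests of the model. Homomorphisms preserve derivations of $\LCM$, whose side conditions are inequalities. So $\Gamma\vdash\tau$ implies $\Gamma\models\tau$, which implies $\Gamma\models_{\mathrm{fin}}\tau$.

Assume $\Gamma\models_{\mathrm{fin}}\tau$. Write $\Gamma$ as a set of inequalities, and replace each variable by the name of its class in $S_\Gamma$. Add the equations between the expressions of $\tau$ and the names of their classes. These facts are true in $S_\Gamma$ and witness (iii) of Theorem~\ref{thm:fin}. Hence $\Gamma\vdash\tau$. \qed
\end{proof}

We use two standard results. Global consequence from finitely many assumptions in propositional dynamic logic (PDL) is in EXPTIME \cite{HKT00}. It is EXPTIME-hard already for the basic modal logic $\mathbf K$ \cite{Spaan93}. In a relational model, $A$-free expressions and their images under $\cs{t}$ are PDL formulas over the converse relations.

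\begin{theorem}\label{thm:exp}
Validity of propositional rules with star-free premises is EXPTIME-complete.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:prop}, only relational models matter. For modal formulas $\varphi,\psi$, we have $\{1\leq\varphi\}\models\tri{\psi}{1}{1}$ iff $\psi$ is a global consequence of $\varphi$. This gives hardness.

For the upper bound, name all subexpressions by fresh variables. We may then assume that the tests of $\tau=\tri{p}{t}{q}$ are variables, and that $\Gamma$ consists of $A$-free inequalities and equations $c_i=A(x_i)$, for $1\leq i\leq k$, where $c_i,x_i$ are variables and $x_1=q$. Let $\Theta$ consist of the $A$-free part and all $x_i\leq c_i$. Whenever $\Theta$ globally entails $x_i\leq c_j$, add $c_i\leq c_j$ to it. This stops after at most $k^2$ additions, and every relational model of $\Gamma$ satisfies the final $\Theta$.

For each PDL inequality not entailed by $\Theta$, choose a Kripke structure that satisfies $\Theta$ and refutes it. Let $N$ be their disjoint union. A PDL inequality holds in $N$ iff $\Theta$ entails it. Take as closed sets of $N$ the products $c_I=\prod_{i\in I}c_i$, for $I\subseteq\{1,\dots,k\}$. By the construction of $\Theta$, the closure of $x_i$ is $c_i$, so $N$ is a model of $\Gamma$.

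We claim that if $\tau$ is valid in $N$, then it is valid in every relational model $M$ of $\Gamma$. PDL inequalities transfer from $N$ to $M$, and $q\leq\cs{t}p$ is one of them. Each inequality $\as{t}c_I\leq c_J$ transfers as well, by induction on $t$:
\begin{itemize}
\item The test $c_J$ is closed in both models. So for an atom the inequality means $\cs{a}c_I\leq c_J$, and for a sum it splits into two inequalities.
\item For $t_1\cdot t_2$, choose $I'$ with $c_{I'}=\as{t_1}c_I$ in $N$, and transfer $\as{t_1}c_I\leq c_{I'}$ and $\as{t_2}c_{I'}\leq c_J$.
\item For $t_1^*$, write the iterates in $N$ as $c_{I_n}$, with $I_0=I$. Transfer $\as{t_1}c_{I_n}\leq c_{I_{n+1}}$ and $c_{I_n}\leq c_J$ for all $n$.
\end{itemize}
Let $c_I$ be the closure of $p$ in $N$. Then $p\leq c_I$ and $\as{t}c_I\leq c_1=A(q)$ hold in $M$, which proves the claim.

It remains to decide validity in $N$. The lower bound is one PDL query. The order on the sets $c_I$, the closure of $p$, and the abstract semantics of atoms are found by exponentially many queries of polynomial size. The tables of compound subterms are then computed bottom-up by \eqref{eq:abs}. Each table has at most $2^k$ entries, and each sequence of iterates repeats within $2^k$ steps. \qed
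\end{proof}

\subsection{Rules with Starred Premises}

No effective calculus extends Theorem~\ref{thm:prop} to all rules. The reason is that the abstract interpreter can run clocks at different speeds and compare them. The use of such clocks for undecidability comes from hybrid systems \cite{Alur95}.

A \emph{clock machine} has a finite set $Q$ of states, including a halting state $h$, and finitely many clocks $x$. Each clock has an integer rate $\rho_x\geq1$ and an integer value $v_x\geq1$. A state $s\neq h$ specifies two clocks $x,y$, two states $s^+,s^-\neq s$, and two sets of clocks $Z_s^+,Z_s^-$. A step from $s$ takes the sign $\sigma=+$ if $v_x\leq v_y$, and $\sigma=-$ otherwise. It moves to $s^\sigma$, resets the clocks in $Z_s^\sigma$ to $0$, and then adds to every clock its rate.

\begin{lemma}\label{lem:clock}
The set of pairs of a clock machine and an initial configuration from which it never halts is not recursively enumerable.
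\end{lemma}
\begin{proof}
Consider maps $g$ on positive integers given by $g(n)=(\mu_i/\nu_i)\,n$ for $n\equiv i\pmod M$, with positive integers $\mu_i,\nu_i$. Conway \cite{Conway72} proved that it is undecidable, given $g$ and $n_0>1$, whether some $n_k=g^k(n_0)$ equals $1$. The positive instances are enumerable, so the negative ones are not.

We use two banks of clocks, each with one clock of every rate $\mu_i$ and $\mu_i+\nu_i$. At step $j=1,2,\dots$ of phase $k$, a clock of rate $\rho$ has value $\rho(n_k+j)$ in the older bank and $\rho j$ in the newer bank. If $n_k\equiv i$, the machine tests $\mu_i(n_k+j)\leq(\mu_i+\nu_i)j$. This first succeeds at $j=n_{k+1}$. If then $j=1$, the machine halts. Otherwise it resets the older bank and swaps the roles of the banks, which starts phase $k+1$. The state records which bank is older, $n_k\bmod M$, $j\bmod M$, and whether $j=1$. One more bit, flipped at every step, ensures $s^\pm\neq s$. \qed
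\end{proof}

\begin{theorem}\label{thm:nonre}
If $|\Sigma|\geq2$, the set of valid propositional rules in which at most two premises contain a star is not recursively enumerable.
\end{theorem}
\begin{proof}
Given a clock machine, started in a state other than $h$, we compute a rule that is valid iff the machine never halts.

\smallskip\noindent\emph{The standard model.} Let $L$ be twice the number of clocks, and $m=L+1$. The carrier $W$ consists of the grid of pairs $(j,i)$, with $j\geq1$ and $0\leq i\leq L$, the states in $Q$, and two points $\ell,e$. The action $a$ is the lexicographic successor on the grid. Let $z=\{(1,0)\}$, and let $r_i$ be column $i$. The action $a'$ relates $\ell$ to every point of $r_L$. We identify points outside the grid with their singletons. The closure is
\[
A(X)=W\ \text{ if } r_L\subseteq X\text{ and }X\cap Q\neq\varnothing,\qquad A(X)=X\ \text{ otherwise.}
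\]
Each clock $x$ owns two columns $U_x,P_x<L$. Its value $v$ is coded by the rows $j\geq v$ of column $U_x$ and the rows $j\neq v$ of column $P_x$. The \emph{code} of a configuration consists of the codes of its clock values, its state $s$, and the point $\ell$ if $s\neq h$. Codes are closed. Let $p$ be the initial code.

For $i<L$, the term $\mathit{mv}(i,d)=r_i\cdot a^{dm+L-i}$ moves column $i$ to column $L$ and adds $d$ to the rows. For a state $s$ comparing $x$ with $y$, let
\[
g_s^+=s+\mathit{mv}(U_x,0)+\mathit{mv}(P_y,0),\qquad g_s^-=s+\mathit{mv}(U_y,1)+\mathit{mv}(P_x,0).
\]
On a code, the moves of $g_s^+$ cover $r_L$ iff $v_x\leq v_y$, and those of $g_s^-$ cover it iff $v_y<v_x$. Hence $\as{g_s^\sigma}$ returns $W$ if the state is $s$ and the step has sign $\sigma$. Otherwise it returns a subset of $r_L\cup s$. Let the test $k_s^\sigma$ consist of:
\begin{itemize}
\item the state $s^\sigma$, and the point $\ell$ if $s^\sigma\neq h$;
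\item the code of the value $\rho_x$, for each clock $x\in Z_s^\sigma$;
\item the rows $1,\dots,\rho_x$ of column $P_x$, for each clock $x\notin Z_s^\sigma$.
\end{itemize}
It is disjoint from $r_L\cup s$. Define
\[
t_0=\sum_x(r_{U_x}+r_{P_x})\cdot a^{m\rho_x}+\sum_{s\neq h,\ \sigma}g_s^\sigma\cdot k_s^\sigma,\qquad t=t_0+(h+\ell\cdot a')\cdot e .
\]
The first sum shifts the columns of $x$ by $\rho_x$ rows. If $x$ is not reset, adding the rows $1,\dots,\rho_x$ of $P_x$ gives the code of $v_x+\rho_x$. If $x$ is reset, the shifted columns lie in the rows $j>\rho_x$, so the code of $\rho_x$ absorbs them. Thus $\as{t_0}$ maps the code of a non-halting configuration to the code of its successor. The last summand of $t$ returns $e$ on a closed set containing both $h$ and $\ell$, and $\varnothing$ on every other closed set.

\smallskip\noindent\emph{The rule.} Read $z,r_i,\ell,e$ and the states as variables. Each of $p$ and $k_s^\sigma$ is a finite sum of variables and expressions $\dia{a}^nz$ and $\dia{a}^nr_i$. The premises are, for $0\leq i\leq L$ and $s\in Q$,
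\begin{gather}
z\leq r_0,\qquad\dia{a}r_i\leq r_{(i+1)\bmod m},\qquad1\leq A(r_L+s),\label{eq:p1}\\
\mt{z}{a^L\cdot(a^m)^*}{r_L}{1},\label{eq:p2}\\
\tri{p}{t^*\cdot e}{0},\label{eq:p3}
\end{gather}
and the conclusion is $\tri{p}{(t+\ell)^*\cdot e}{0}$.

\smallskip\noindent\emph{If the machine halts, the rule is not valid.} The standard model satisfies \eqref{eq:p1} and \eqref{eq:p2}. The abstract iterates of $t$ from $p$ are the codes of the run, followed by subsets of the columns $i<L$. Their union misses $r_L$ and $e$, so it is closed and \eqref{eq:p3} holds. The iterates of $t+\ell$ retain $\ell$ when $h$ is reached. The following iterate therefore contains $e$, and the conclusion fails.

\smallskip\noindent\emph{If the machine never halts, the rule is valid.} Take any model and valuation satisfying the premises. Assign to the $n$-th grid point, counting from $0$, the test $\dia{a}^nz$. Assign to every other point of $W$ the value of its variable. For a test $X$, let $\tr(X)\subseteq W$ be the set of points whose test is below $X$. The map $\tr$ is monotone and satisfies
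\[
\tr(XY)=\tr(X)\cap\tr(Y),\quad\dia{a}\tr(X)\subseteq\tr(\dia{a}X),\quad A(\tr(X))\subseteq\tr(A(X)),
\]
where operations on subsets of $W$ are the standard ones. Only the last inclusion needs an argument. Suppose that $\tr(X)$ contains column $L$ and a state $s$. Then $\dia{a}^{L+jm}z\leq X$ for all $j\geq0$. By \eqref{eq:cont}, \eqref{eq:p2} and Lemma~\ref{lem:mask}, we get $r_L\leq X$. So $A(X)=1$ by \eqref{eq:p1}, and $\tr(A(X))=W$.

By \eqref{eq:p1}, $\tr(r_i)$ contains column $i$. Hence, for $p$ and each test of $t_0$, the standard value is contained in the image under $\tr$ of the value in our model. Induction on the star-free term $t_0$ now gives $\as{t_0}\tr(X)\subseteq\tr(\as{t_0}X)$.

Let $X_n=(\as{t})^nA(p)$. Since $\as{t_0}X_n\leq X_{n+1}$, the set $\tr(X_n)$ contains the $n$-th code of the run. In particular $\ell\leq X_n$ for all $n$. Therefore $\as{t+\ell}X_n=A(X_{n+1}+A(\ell X_n))=X_{n+1}$. So $t^*$ and $(t+\ell)^*$ have the same abstract result on $p$, and the conclusion follows from \eqref{eq:p3}. Lemma~\ref{lem:clock} ends the proof. \qed
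\end{proof}

\section{Incorrectness Triples and TopKAT}\label{sec:variants}

Three further completeness theorems in \cite{MR22} assume global completeness of atoms. They concern error postconditions, TopKAT, and the combination of the two. All three settings reduce to Theorems~\ref{thm:sound} and~\ref{thm:compl}.

\subsection{Error Postconditions}

Here each atom $a$ has a normal and an erroneous value, which we regard as primitive actions $\ok(a)$ and $\er(a)$. Extend $\ok$ homomorphically to terms, and let
\begin{gather*}
\er(t_1+t_2)=\er(t_1)+\er(t_2),\qquad\er(t^*)=\ok(t)^*\cdot\er(t),\\
\er(t_1\cdot t_2)=\er(t_1)+\ok(t_1)\cdot\er(t_2).
\end{gather*}
Clause by clause, the two components of the concrete and abstract semantics of $t$ in \cite[Sections~4 and~6]{MR22} are the ordinary semantics of $\ok(t)$ and $\er(t)$. This gives the following.

\begin{corollary}
For a bdKAT satisfying \eqref{eq:cont} and any Kleene abstract domain, $[p]\;t\;[\mathbf{ok}:q][\mathbf{err}:r]$ is valid iff $\LCM^\omega$ derives $\tri{p}{\ok(t)}{q}$ and $\tri{p}{\er(t)}{r}$.
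\end{corollary}

\subsection{TopKAT}

Let $K$ be a $^*$-continuous KAT with top $\top$, and $C=\{\top k\mid k\in K\}$. In \cite[Section~5]{MR22}, an abstract domain is a countably complete poset with a Galois insertion $(\alpha,\gamma)$ into $C$. An atom $a$ acts on it by $d\mapsto\alpha(\gamma(d)u(a))$, and compound terms act as in \eqref{eq:abs}. Writing $u(t)$ for the value of $t$, a triple $\tri{k}{t}{k'}$ is valid if $\top k'\leq\top k\,u(t)$ and $\as{t}\alpha(\top k)=\alpha(\top k')=\alpha(\top k\,u(t))$. We represent this setting by $^*$-ideals, a standard tool for $^*$-continuous algebras \cite{Kozen90}.

\begin{theorem}
For every such algebra, domain and evaluation $u$, there are a relational model on a set $W$, having all the original atoms as primitive actions, and an order embedding $\iota:C\to\wp(W)$, such that $\tri{k}{t}{k'}$ is valid iff $\LCM^\omega$ derives $\tri{\iota(\top k)}{t}{\iota(\top k')}$ in that model.
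\end{theorem}
\begin{proof}
An \emph{ideal} is a downward closed subset of $C$ that contains $0$, is closed under $+$, and contains $xk^*k'$ whenever it contains all $xk^nk'$, for $x\in C$ and $k,k'\in K$. Let $W$ be the set of proper ideals, and $\iota(x)=\{J\in W\mid x\notin J\}$. By $^*$-continuity, principal downsets are ideals, so $\iota$ is an order embedding. By the definition of ideal, $\iota(x+y)=\iota(x)\cup\iota(y)$ and $\iota(xk^*)=\bigcup_n\iota(xk^n)$.

If $J$ is an ideal, so is $J/k=\{x\in C\mid xk\in J\}$. Interpret an atom $a$ by the pairs $(J/u(a),J)$ that lie in $W\times W$. Then $\cs{a}\iota(x)=\iota(x\,u(a))$. By induction, $\cs{t}\iota(x)=\iota(x\,u(t))$ for all $t$.

Take as closed sets all intersections of sets $\iota(\gamma(d))$, and let $\hat A$ be their closure operator. Since $\iota(x)\subseteq\iota(\gamma(d))$ iff $\alpha(x)\leq d$, we have
\[
\hat A(\iota(x))=\iota(\gamma(\alpha(x))),\qquad\hat A\big(\textstyle\bigcup_n\iota(\gamma(d_n))\big)=\iota\big(\gamma(\bigsqcup_nd_n)\big).
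\]
By induction on $t$, the abstract result of $t$ on $\iota(x)$ is $\iota(\gamma(\as{t}\alpha(x)))$. So the two triples in the statement are valid together, and Theorems~\ref{thm:sound} and~\ref{thm:compl} apply. \qed
\end{proof}

Error postconditions on a TopKAT are handled by first applying the translations $\ok$ and $\er$.

\section{Conclusion}

Once derivations may append tests to programs, local completeness logic on KAT has a complete proof system for every Kleene abstract domain, under the continuity condition \eqref{eq:cont}. Its finitary part proves exactly the triples that have a finite certificate. This suffices for all valid rules with star-free premises, whereas no effective calculus captures all valid rules. Two questions remain open.
\begin{itemize}
\item Theorem~\ref{thm:nonre} gives only a lower bound. What is the exact degree of undecidability, and is validity decidable with a single starred premise?
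\item Its proof depends on the abstract star of \cite{MR22} being a join of iterates. Are all valid rules finitely axiomatizable when the star is interpreted as a least abstract invariant?
\end{itemize}

\end{document}
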